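\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ima}{Im}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fu}{\mathfrak{u}}

\title{Singular Values and Column Norms of Tall Sparse Random Matrices at Critical Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Column norms are the cheapest guess for the singular values of a tall sparse matrix. We test this guess on $m\times k$ random matrices with independent permutation-invariant columns, where $m\to\infty$ and $\limsup k/m<1$. Suppose that the squared norm of each centered column is at least $b\sqrt{\log m}$ times its largest squared entry, for a fixed $b>0$. We find an explicit positive function $\Lambda_b$ on $(0,1)$ with two properties.
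\begin{itemize}
\item[] With probability tending to one, for all $i$, the $i$-th squared singular value is at least $\Lambda_b(i/m)-o(1)$ times the $i$-th largest squared norm of a centered column.
\item[] The function is optimal. For zero-one matrices with $d\sim b\sqrt{\log m}$ ones per column and $k/m\to y\in(0,1)$, the ratio $\sigma_k^2/d$ tends to $\Lambda_b(y)$ in probability. This limit is the Marchenko--Pastur edge exactly when $b$ is at least an explicit constant $b_*(y)$.
\end{itemize}
\end{abstract}

\section{Introduction}
Singular values of a real matrix $X$ are listed as $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, zeros included. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\infty=\max_i|x_i|$. Let $\one\in\mathbb R^m$ be the vector of ones and let $P$ be the orthogonal projector onto $V=\one^\perp$. For an $m\times k$ matrix $X$ with columns $u_1,\dots,u_k$ set
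\[
r_j=Pu_j,\qquad |u_j|=\langle u_j,\one\rangle,\qquad U=(|u_1|,\dots,|u_k|)^T .
\]
Let $\fu_i$ be the $i$-th largest of the numbers $\|u_j\|$, and $\fn_i$ the $i$-th largest of the numbers $\|r_j\|$. If no column has more than $L$ non-zero entries, then $(1-L/m)\fu_i^2\le\fn_i^2\le\fu_i^2$, so the two sequences nearly coincide for a sparse matrix. Our randomness condition is
\begin{itemize}
\item[$(S)$] The columns are independent, and the law of each is invariant under permutations of coordinates.
\end{itemize}
Kushkuley \cite[Theorem 3]{K} considered non-negative matrices of this kind with fixed column sizes $|u_j|$ and fixed column norms. Under further conditions, one of which is $\|u_j\|^2\ge|u_j|$, he estimated the expected Gram matrix $G=E(X^TX)$ by
\begin{equation}\label{old}
(1+\rho+O(L/m))^{-1}\,\fu_i^2\;\le\;\sigma_i(G)\;\le\;(1+k\delta\rho)\,\fu_i^2 .
\end{equation}
Here $\delta$ is the average entry of $X$, and $\rho\ge1$ is the ratio of the quadratic mean of the column sizes to their arithmetic mean. Corollaries 8 and 9 of \cite{K} pass to $E\sigma_i^2(X)$ with an additive error of order $k\fn_1^2/\sqrt m$, or of order $\fn_1^2\sqrt{k/m}$ for uniformly distributed columns.

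The factor $\rho$ is easy to remove. Since $Er_j=0$,
\begin{equation}\label{gram}
X^TX=(PX)^TPX+UU^T/m,\qquad G=\diag(\|r_j\|^2)+UU^T/m .
\end{equation}
Under the conditions of (\ref{old}), the Cauchy--Schwarz inequality gives $UU^T/m\preceq k\delta\diag(\|u_j\|^2)$, and so
\begin{equation}\label{easy}
\fn_i^2\le\sigma_i(G)\le(1+k\delta)\,\fu_i^2 .
\end{equation}
The harder question is which multiplicative estimates hold for $X$ itself. The answer depends on the effective number $d$ of non-zero entries in a column:
\begin{itemize}
\item[$(F_d)$] Almost surely $\|r_j\|^2\ge d\,\|r_j\|_\infty^2$ for all $j$.
\end{itemize}
A zero-one column with $d$ ones satisfies this inequality. For $0<y<1$ and $\alpha>y$ set
\begin{equation}\label{Lam}
\begin{gathered}
h_y(\alpha)=\alpha\log\frac{\alpha}{y}-\alpha+y,\qquad
\tau=\min\left\{\sqrt y,\ \frac y2\Big(1+\sqrt{1+\frac4{\alpha-y}}\Big)\right\},\\
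\Lambda(y,\alpha)=(1-\tau)(1-y/\tau).
\end{gathered}
\end{equation}
For $b>0$ let $\Lambda_b(y)=\Lambda(y,\alpha)$, where $\alpha>y$ solves $b^2h_y(\alpha)=1$. The function $\Lambda_b$ extends continuously to $[0,1]$ with $\Lambda_b(0)=1$ and $\Lambda_b(1)=0$. Inside the interval $0<\Lambda_b(y)\le(1-\sqrt y)^2$, with equality on the right if and only if
\[
b\;\ge\;b_*(y):=h_y\Big(y+\frac{y}{1-\sqrt y}\Big)^{-1/2}.
\]

\begin{theorem}\label{main}
Let $b>0$ and $0<\eps<1$. Suppose that $m\ge m_0(b,\eps)$, $k\le(1-\eps)m$, and that $X$ satisfies $(S)$ and $(F_d)$ with $d\ge b\sqrt{\log m}$. Set $n=1+\lfloor me^{-\eps^2d/10}\rfloor$. Then with probability at least $1-\eps$
\begin{align}
\sigma_i^2(X)&\ge\big(\Lambda_b(i/m)-\eps\big)\,\fn_i^2 &&\text{for all } 1\le i\le k,\label{low}\\
\sigma_{i+n}(X)&\le\big(1+\sqrt{(k-i)/m}+\eps\big)\,\fn_i &&\text{for all } 1\le i\le k-n.\label{up}
\end{align}
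\end{theorem}

\noindent The columns may have different laws, entries of both signs, and random sizes and norms. The shift in (\ref{up}) is $n=1$ once $d>10\eps^{-2}\log m$. Our proof gives no explicit value of $m_0$.

The next theorem shows that $\Lambda_b(y)$ cannot be increased for any $b$ and $y$. It also locates the singular values that fall below the Marchenko--Pastur edge.

\begin{theorem}\label{sharp}
Let $X$ satisfy $(S)$ and let each column have exactly $d$ non-zero entries, all of absolute value one. Let $m\to\infty$, $k/m\to y\in(0,1)$, and let $n\ge1$ be integers with $\log n/\log m\to\kappa\in[0,1)$. If $d/\sqrt{\log m}\to b\in(0,\infty)$, then
\[
\sigma^2_{k+1-n}(X)/d\;\longrightarrow\;\Lambda_{b/\sqrt{1-\kappa}}\,(y)\quad\text{in probability.}
\]
In particular $\sigma_k^2(X)/d\to\Lambda_b(y)$. If instead $d\to\infty$ and $d=o(\sqrt{\log m})$, the limit is $0$.
\end{theorem}

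\begin{example}
Take a zero-one matrix as in Theorem \ref{sharp} with $y=1/4$. Then $\sigma_k(G)/d\to1$. The limit of $\sigma_k^2(X)/d$ is $1/4$ when $b\ge b_*=(\frac34\log3-\frac12)^{-1/2}\approx1.757$. It is about $0.228$ when $b=1$, and it tends to zero with $b$.
\end{example}

\noindent The edges $1\pm\sqrt y$ were established by Bai and Yin \cite{BY} for i.i.d.\ entries, and by Dumitriu and Zhu \cite{DZ} for sparse bipartite graphs with independent edges and mean degree $d\gg\log m$. Huang, Rudelson and Tikhomirov \cite{HRT} showed that, with a bounded number of non-zero entries per column, certain subtrees drive the least singular value to zero. The closest earlier work is that of Beretta, Bombari, Glasgow, Meyer, Shin and Woodruff \cite{Ber}. They identified $\sqrt{\log m}$, up to $\log\log m$ factors, as the sparsity at which a SparseStack sketch of linear dimension is bounded below on any fixed subspace. So the scale is known, and unlike \cite{Ber} we do not treat arbitrary subspaces. What we add is the exact behavior at this scale: the constant $b_*$, the function $\Lambda_b$, and the fact that zero-one columns are the worst case under $(S)$ and $(F_d)$. Estimate (\ref{up}) is of a more familiar kind and comes out of the same proof.

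An analogous transition for the largest eigenvalue of a sparse symmetric matrix occurs at $d\asymp\log m$ (cf.\ \cite{ADK}, \cite{TY}) and is caused by one vertex of large degree. Here the cause is a column all of whose $d$ rows have about $\alpha d$ non-zero entries, an event of probability roughly $e^{-d^2h_y(\alpha)}$.

Section 2 compares the singular values with the roots of a matching polynomial. Section 3 locates these roots and proves Theorem \ref{main}, and section 4 proves Theorem \ref{sharp}. We first collect three lemmas.

\subsection{Preliminaries}
\paragraph{Mixed Resolvents.} Let $\xi_1,\dots,\xi_k$ be independent finitely supported random vectors in a Euclidean space. With $\adj$ denoting the adjugate, set
\[
S=\sum_j\xi_j\xi_j^T,\qquad p(z)=E\det(S-z),\qquad M(z)=\frac{E\adj(S-z)}{p(z)} .
\]
By a theorem of Marcus, Spielman and Srivastava \cite[Theorem 4.1, Corollary 4.4]{MSS}, all roots of $p$ are real. They are non-negative because $p(z)>0$ for $z<0$. We call $M$ the mixed resolvent.

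\begin{lemma}\label{res}\
\begin{itemize}
\item[(i)] Adjoining an independent vector $\xi$ with $E\xi\xi^T=\Sigma$ multiplies $p$ by $1+\tr\Sigma M$.
\item[(ii)] $M(z)=\sum_\lambda\Pi_\lambda/(\lambda-z)$, where $\lambda$ runs over the distinct roots of $p$, $\Pi_\lambda\succeq0$, $\sum_\lambda\Pi_\lambda=I$, and $\tr\Pi_\lambda$ is the multiplicity of $\lambda$. In particular $\|M(z)\|\le1/|\Ima z|$.
\end{itemize}
\end{lemma}
\noindent Proof. Part (i) follows from $\det(Q+\xi\xi^T)=\det Q+\xi^T\adj(Q)\xi$. For (ii) take a real unit vector $x$ and let $F=x^TMx$. For real $t$, the matrix $|t|I+txx^T$ is a sum of deterministic terms $\xi\xi^T$. Hence $E\det(S+txx^T-z)=p\,(1+tF)$ has only real roots. So on the upper half-plane $F$ omits all non-zero real values, and by openness it omits zero too. As $F\sim-1/z$ at infinity, $F$ maps the upper half-plane into itself. A real rational function with these properties equals $\sum c_\lambda/(\lambda-z)$ with $c_\lambda\ge0$ and $\sum c_\lambda=1$. Polarization and the identity $\tr M=-p'/p$ finish the proof. \qed

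\medskip
The polynomial $p\,x^TMx$ is the expected characteristic polynomial of the compression of $S$ to $x^\perp$. By (ii) its roots interlace those of $p$. Therefore
\begin{itemize}
\item[$(*)$] compression to a hyperplane lowers the number of roots on any half-line by $0$ or $1$.
\end{itemize}

\paragraph{Random Rearrangements.} The coordinates of a uniformly random rearrangement of a fixed vector are negatively associated \cite{JP}. In particular, for non-negative non-decreasing functions of distinct coordinates, the expectation of the product is at most the product of the expectations. Since $e^{wx}\le1+x(e^w-1)$ for $x\in[0,1]$, we get

\begin{lemma}\label{mgf}
Let $v\in\mathbb R^m$ be a uniformly random rearrangement of a probability vector with entries at most $1/d$, and let $w_i\ge0$. Then
$E\exp\big(d\sum_iw_iv_i\big)\le\exp\big(\frac dm\sum_i(e^{w_i}-1)\big)$.
\end{lemma}

Let $d\geq1$. Call a random vector $a$ \emph{$d$-flat} if it is a uniformly random rearrangement of a fixed unit vector in $V$ with $\|a\|_\infty\le\mu:=d^{-1/2}$. Necessarily $\mu\ge m^{-1/2}$. For a complex symmetric $m\times m$ matrix $M$ split $a^TMa=D+Y$, where
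\[
D=\sum_iM_{ii}a_i^2,\qquad Y=Y(M)=\sum_{i\ne l}M_{il}a_ia_l,\qquad D_0=ED=\frac{\tr M}m .
\]

\begin{lemma}\label{quad}
Let $a$ be $d$-flat and $m\ge8$. With an absolute constant $C$,
\begin{itemize}
\item[(i)] $E|Y|^2\le C\|M\|_F^2/m^2$.
\end{itemize}
If $\|M\|\le1$ and $M\one=0$, then also
\begin{itemize}
\item[(ii)] $E|D-D_0|^2\le C\mu^2$ and $E|Y|^4+E|Y|^2|D-D_0|^2\le C\mu/m$;
\item[(iii)] $|E[(Y-D_0/m)\Phi]|\le C\Gamma^2\mu/m$ whenever $\Phi=\exp(\mathrm i\sum_l\gamma_la_l^2)$ with $\gamma_l\in[-\Gamma,\Gamma]$ and $\Gamma\ge1$.
\end{itemize}
\end{lemma}
\noindent Proof. Take distinct indices $i_1,\dots,i_t$ and positive exponents with $p_1+\dots+p_t\le8$. By inclusion-exclusion, $m(m-1)\cdots(m-t+1)\,E\prod_r a_{i_r}^{p_r}$ is a combination, with bounded coefficients, of products of power sums $\sum_ia_i^p$. The orders $p$ are obtained by merging the exponents $p_r$. The power sum of order $1$ is zero, and that of order $p\ge2$ is at most $\mu^{p-2}$ in absolute value. Hence
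\begin{equation}\label{mom}
\Big|E\prod_r a_{i_r}^{p_r}\Big|\le Cm^{-t},\quad\text{and}\quad \Big|E\prod_r a_{i_r}^{p_r}\Big|\le C\mu m^{-t}\ \text{ if some }p_r\ge3 .
\end{equation}

\noindent(i) By (\ref{mom}), the symmetric matrix $(Ea_ia_la_{i'}a_{l'})$, indexed by the pairs $i\ne l$ and $i'\ne l'$, has absolute row sums $O(m^{-2})$. Apply the Schur test.

\medskip
\noindent(ii) We have $|M_{il}|\le1$, $\sum_l|M_{il}|^2\le1$ and $\sum_l|M_{il}|\le\sqrt m$. Group the terms of $E|Y|^4$ by the multigraph formed by their four index pairs. Suppose it has $t$ vertices and $c$ components. Summing along a spanning forest bounds its contribution by $Cm^{-t}m^cm^{(t-c)/2}=Cm^{-(t-c)/2}$. A multiple edge, once included in the forest, gains a factor $m^{-1/2}$. If $t-c=2$ there is a multiple edge, so all cases with $t-c\ge2$ contribute $O(m^{-3/2})=O(\mu/m)$. If $t-c=1$, both vertices have degree four and (\ref{mom}) gives $C\mu m^{-2}\cdot m$.

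Next write $D-D_0=\sum_pe_pa_p^2$ with $\sum e_p=0$ and $|e_p|\le2$. Fix pairs $i\ne l$ and $i'\ne l'$ that involve $t$ indices in all, and consider
\[
\sum_{p,p'}e_p\overline{e_{p'}}\;Ea_ia_la_{i'}a_{l'}a_p^2a_{p'}^2 .
\]
The terms in which $p=p'$, or in which $p$ or $p'$ is a fixed index, have an exponent of at least three. They add up to $O(\mu m^{-t})$. In the other terms the expectation is one and the same number $O(m^{-t-2})$, and the coefficients add up to $O(m)$. So the whole sum is $O(\mu m^{-t})$. For each $t=2,3,4$, the sum of $|M_{il}M_{i'l'}|$ over such pairs is $O(m^{t-1})$. This bounds $E|Y|^2|D-D_0|^2$. Separating $p=p'$ from $p\ne p'$ in the same way gives $E|D-D_0|^2\le4\mu^2+C/m$.

\medskip
\noindent(iii) Let $M'$ be the off-diagonal part of $M$, so that $\|M'\|\le2$ and $\one^TM'\one=-mD_0$. Set
\[
\omega_{il}=\exp\big(\mathrm i(\gamma_i-\gamma_l)(a_l^2-a_i^2)\big),\qquad T_i=\sum_la_l\omega_{il}=\sum_la_l(\omega_{il}-1).
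\]
Then $|T_i|\le2\Gamma(\mu+a_i^2\sqrt m)$, and hence $\|T\|\le4\Gamma\mu\sqrt m$. For distinct $i,i',l,l'$, exchanging coordinates $i,l$ and coordinates $i',l'$ gives
\[
E[a_ia_{i'}\Phi]=E[a_l\omega_{il}\;a_{l'}\omega_{i'l'}\;\Phi].
\]
Sum over the $(m-2)(m-3)$ choices of $l,l'$. The factor in front of $\Phi$ on the right becomes $T_iT_{i'}-\sum_la_l^2\omega_{il}\omega_{i'l}$, up to an error of at most
\[
(|T_i|+|T_{i'}|)(|a_i|+|a_{i'}|)+2(|a_i|+|a_{i'}|)^2 .
\]
Now multiply by $M'_{ii'}$ and sum over $i,i'$. The absolute row sums of $M'$ are at most $\sqrt m$, so the errors contribute at most $4\sqrt m\|T\|+8\sqrt m=O(\Gamma\mu m)$. The first term contributes at most $2\|T\|^2=O(\Gamma^2\mu^2m)$. Since $|\omega_{il}-1|\le2\Gamma\mu^2$, the second contributes $-\one^TM'\one+O(\Gamma\mu^2m)$. Altogether $(m-2)(m-3)E[Y\Phi]=mD_0E\Phi+O(\Gamma^2\mu m)$. \qed

\section{Comparison with the Matching Polynomial}
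In this section and the next, $A$ is an $m\times k$ matrix with independent $d$-flat columns $a_1,\dots,a_k$, and
\[
m\to\infty,\qquad d\to\infty,\qquad k/m\to y\in(0,1).
\]
The vectors being rearranged are arbitrary, so all $o(1)$ terms are uniform in them.

Append the column $a_{k+1}=\one/\sqrt m$ and let $v_{ij}$ be the square of the $i$-th entry of $a_j$. Multiply all entries by independent uniform signs, obtaining $\tilde A=(\tilde a_1,\dots,\tilde a_{k+1})$. Write $E_\pm$ for the average over these signs only. The Cauchy--Binet formula gives the matching polynomial (cf.\ \cite{GG})
\begin{equation}\label{q}
q(z)=E_\pm\det(\tilde A^T\tilde A-z)=\sum_{\mathcal M}(-z)^{k+1-|\mathcal M|}\prod_{(i,j)\in\mathcal M}v_{ij},
\end{equation}
where $\mathcal M$ runs over the partial matchings between rows and columns. Let $N_q(J)$ count the roots of $q$ in a set $J$, and let $N_A(J)$ count the eigenvalues of $A^TA$ in $J$. Under $E_\pm$ the rows of $\tilde A$ are independent, and so are its columns. Hence, by $(*)$, deleting a column lowers $N_q[0,\lambda]$ by at most one, and deleting a row lowers $N_q[\lambda,\infty)$ by at most one when $\lambda>0$.

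\begin{theorem}\label{comp}
For fixed $\lambda,\lambda'$,
\begin{align*}
EN_A[0,\lambda]&\le EN_q[0,\lambda']+o(1)&&\text{if } 0\le\lambda<\lambda'<(1-\sqrt y)^2,\\
EN_A[\lambda,\infty)&\le EN_q[\lambda',\infty)+o(1)&&\text{if } \lambda>\lambda'>(1+\sqrt y)^2 .
\end{align*}
\end{theorem}

\noindent We replace the columns one at a time, as in Lindeberg's method, but inside an expected characteristic polynomial. The idea of controlling outliers by computing smooth linear statistics up to $o(1)$ is due to Haagerup and Thorbj{\o}rnsen \cite{HT}. That a correction of order one is harmless if it is holomorphic off the bulk goes back to Schultz \cite{Sch}.

\subsection{Replacing One Column}
For $0\le j\le k$ consider the following vectors in $V$:
\begin{equation}\label{hyb}
P\tilde a_1,\dots,P\tilde a_j,\ a_{j+1},\dots,a_k .
\end{equation}
Let $p_j$ be their expected characteristic polynomial under $E_\pm$. For $j\ge1$ let $M_j$ be the mixed resolvent of (\ref{hyb}) with the $j$-th vector omitted. Operators on $V$ are extended by zero to $\mathbb R^m$. The matrix $M_j$ is independent of $a_j$, and by Lemma \ref{res}(i)
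\begin{equation}\label{ratio}
\frac{p_{j-1}}{p_j}=\frac{1+D+Y}{1+D},
\end{equation}
with $D$ and $Y$ formed from $M_j$ and $a_j$.

Let $z$ range over a bounded subset of the upper half-plane and put $\eta=\Ima z$. Consider the convex compact set
\[
\Omega_z=\{w:\ |w|\le1/\eta,\ \Ima w\ge0,\ \Ima(zw)\ge0\}.
\]
By Lemma \ref{res}(ii) it contains $\tr\Sigma M(z)$ for every mixed resolvent $M$ and every $\Sigma\succeq0$ with $\tr\Sigma\le1$. In particular it contains $D$, $D+Y$ and $D_0$. On $\Omega_z$ we have $|1+w|\ge\eta/|z|$. The set contains no negative numbers, so the principal branch of $\log(1+w)$ is holomorphic near it.

\begin{lemma}\label{one}
For a fixed mixed resolvent $M=M(z)$ on $V$ and a $d$-flat vector $a$,
\[
m\,E\big[\log(1+D+Y)-\log(1+D)\big]=\frac{D_0}{1+D_0}-\frac{m\,EY^2}{2(1+D_0)^2}+O(\eta^{-C}\sqrt\mu).
\]
\end{lemma}
\noindent Proof. We apply Lemma \ref{quad} to $\eta M$. By Taylor's formula in $\Omega_z$, the difference of logarithms is
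\[
\frac Y{1+D}-\frac{Y^2}{2(1+D_0)^2}+O\big(\eta^{-3}(|Y|^3+|Y|^2|D-D_0|)\big).
\]
By the Cauchy--Schwarz inequality and Lemma \ref{quad}(i),(ii), the remainder has expectation $O(\eta^{-C}\sqrt\mu/m)$.

For the first term, cut off $1/(1+w)$ near $-1$ and near infinity. This gives a smooth function $\phi$ on $\mathbb C=\mathbb R^2$ that equals $1/(1+w)$ on $\Omega_z$, has support of radius $O(1/\eta)$, and has derivatives of order at most six bounded by $O(\eta^{-C})$. Then
\[
\phi(w)=\int\hat\phi(\xi)e^{\mathrm i\xi\cdot w}\,d\xi,\qquad\int|\hat\phi(\xi)|(1+|\xi|)^2d\xi=O(\eta^{-C}).
\]
The function $e^{\mathrm i\xi\cdot D}$ has the form required in Lemma \ref{quad}(iii), with $\Gamma=1+|\xi|/\eta$. Therefore $mE[Y\phi(D)]=D_0E\phi(D)+O(\eta^{-C}\mu)$. Finally $E\phi(D)=\phi(D_0)+O(\eta^{-C}\mu)$ by Lemma \ref{quad}(ii). \qed

\medskip
Let $s(z)$ be the Stieltjes transform of the Marchenko--Pastur law that has mass $1-y$ at zero and mass $y$ on $I_y=[(1-\sqrt y)^2,(1+\sqrt y)^2]$. It satisfies
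\begin{equation}\label{MP}
1+zs=\frac{ys}{1+s}.
\end{equation}

\begin{lemma}\label{mp}
For each $z$ in the upper half-plane, $\max_jE|\tr M_j(z)/m-s(z)|\to0$.
\end{lemma}
\noindent Proof. Denote the vectors (\ref{hyb}) by $\xi_l$. Let $M$ be their mixed resolvent, let $M^{(l)}$ be the one with $\xi_l$ omitted, and put $w_l=\tr(E_\pm\xi_l\xi_l^T)M^{(l)}$. Take the trace and the sign average of $(S-z)\adj(S-z)=\det(S-z)I$ on $V$. Using $\xi_l^T\adj(S-z)\xi_l=\det(S-z)-\det(S-\xi_l\xi_l^T-z)$ and Lemma \ref{res}(i), we get
\[
m-1+z\tr M=\sum_{l=1}^k\frac{w_l}{1+w_l}.
\]
The logarithmic derivative of Lemma \ref{res}(i) gives $\tr M^{(l)}-\tr M=w_l'/(1+w_l)=O(1)$. Also $E|w_l-\tr M^{(l)}/m|=O(\mu)$ by Lemma \ref{quad}. Thus $w=\tr M/m\in\Omega_z$ satisfies (\ref{MP}) up to an error that tends to zero in $L^1$, uniformly in $j$.

The two roots of (\ref{MP}) have product $1/z$, while non-zero points of $\Omega_z$ have argument in $[0,\pi-\arg z]$. So $s(z)$ is the only root in $\Omega_z$, and $E|w-s(z)|\to0$ by compactness. It remains to note that $M_j=M^{(j)}$. \qed

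\subsection{Proof of Theorem \ref{comp}}
Let $I'\subset(0,\infty)$ be a compact interval with $I_y$ in its interior. Let $f\in C_c^\infty(\mathbb R)$ be constant near $I'$. We claim that, counting roots with multiplicity,
\begin{equation}\label{lin}
E\sum_{p_0(x)=0}f(x)-E\sum_{p_k(x)=0}f(x)\longrightarrow0 .
\end{equation}
Take a compactly supported almost analytic extension $\tilde f$ that is constant on a complex neighborhood of $I'$ and has $\bar\partial\tilde f=O(|\Ima z|^{C'})$, with $C'$ as large as we need. Let $\mathcal L(z)$ be the sum over $j$ of the quantities $E[\log(1+D+Y)-\log(1+D)]$ associated with (\ref{ratio}), extended to the lower half-plane by conjugation. By the Cauchy--Pompeiu formula, the left side of (\ref{lin}) equals the area integral $-\pi^{-1}\int\bar\partial\tilde f\cdot\mathcal L'$.

Let $N_j$ be the number of non-zero roots outside $I'$ of the polynomial that defines $M_j$. By Lemma \ref{mp}, the expected root distribution of this polynomial converges weakly to the Marchenko--Pastur law, uniformly in $j$. At least $m-k$ of its roots are zero. Hence $\max_jEN_j=o(m)$.

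Remove the terms belonging to these $N_j$ roots from the expansion of $M_j$ in Lemma \ref{res}(ii), and call the result $M_j^\circ$. The removed part has operator norm at most $1/\eta$ and trace norm at most $N_j/\eta$. So $\|M_j-M_j^\circ\|_F\le\sqrt{N_j}/\eta$. Since $Y$ is linear in $M$, Lemma \ref{quad}(i) gives
\[
m\,\big|EY(M_j)^2-EY(M_j^\circ)^2\big|\le C\eta^{-2}E\sqrt{N_j/m}.
\]
Define
\[
\mathcal L_0(z)=\frac1m\sum_{j=1}^k\left(\frac{s}{1+s}-\frac{m\,EY(M_j^\circ)^2}{2(1+s)^2}\right).
\]
By Lemmas \ref{one} and \ref{mp}, $\mathcal L-\mathcal L_0$ tends to zero at every non-real point and is $O(|\Ima z|^{-C})$ on bounded sets. By Cauchy's formula the same holds for its derivative, with a larger $C$. Dominated convergence lets us replace $\mathcal L'$ by $\mathcal L_0'$ in the integral.

By (\ref{MP}), $1/(1+s)=(y-1-zs)/y$. This function is holomorphic off $I_y$ and vanishes at $0$, where $M_j^\circ$ has at most a simple pole. Thus $\mathcal L_0$ is holomorphic on $\mathbb C\setminus I'$. Choose a smooth $\chi$ that vanishes near $I'$ and equals one near the support of $\nabla\tilde f$. Two integrations by parts give
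\[
\int\bar\partial\tilde f\cdot\mathcal L_0'=\int\bar\partial\tilde f\cdot\partial(\chi\mathcal L_0)=\int\partial\tilde f\cdot\bar\partial(\chi\mathcal L_0)=0,
\]
which proves (\ref{lin}).

We now identify the two polynomials. Clearly $p_0(z)=(-z)^{m-1-k}\det(A^TA-z)$. The polynomial $p_k$ belongs to the compression to $V$ of $\sum_{j\le k}\tilde a_j\tilde a_j^T+a_{k+1}a_{k+1}^T$. Conjugating this sum by an independent diagonal matrix of random signs shows that its own expected characteristic polynomial is $(-z)^{m-1-k}q(z)$. By $(*)$, on any half-line $p_k$ has no more roots than this polynomial.

For the first inequality of the theorem, use (\ref{lin}) with $0\le f\le1$ equal to one on $[0,\lambda]$ and to zero on $[\lambda',\infty)$. For the second, take $0\le f\le1$ equal to one on $[0,\lambda']$ and to zero on $[\lambda,\infty)$, and sum $1-f$ over the roots. \qed

\section{Singular Values of Sparse Permutation-Invariant Matrices}
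\paragraph{Path Trees.} In this paragraph $q$ is the polynomial (\ref{q}) of any submatrix of $(v_{ij})$. Fix a column $o$. The vertices of its path tree are the self-avoiding paths from $o$ in the complete bipartite graph on rows and columns. The children of a path are its one-step extensions. We write $\pi,\pi'$ for paths ending in a column, $\nu$ for paths ending in a row, and $v_\pi$, $v_\nu$ for the weight $v_{ij}$ of the last edge. Define a matrix $B=B_1+B_2$ by
\[
(B_1x)_\nu=\sqrt{v_\nu}\;x_{\text{parent of }\nu},\qquad (B_2x)_\nu=\sum_{\pi'\text{ child of }\nu}\sqrt{v_{\pi'}}\;x_{\pi'} .
\]
Let subscripts of $q$ denote deleted rows and columns. Expanding (\ref{q}) gives
\[
q=-zq_j+\sum_iv_{ij}q_{ij},\qquad q=q_i+\sum_jv_{ij}q_{ij}
\]
for a column $j$ and a row $i$ respectively. Iterating, we get for $q_o/q$ the continued fraction (\ref{rec}) below with $\Delta=0$, which is also the result of Gaussian elimination on the tree. This is Godsil's identity \cite{God}:
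\begin{equation}\label{godsil}
q_o(z)/q(z)=\langle e_o,(B^TB-z)^{-1}e_o\rangle ,
\end{equation}
where $e_o$ is the basis vector at the root. Since $\sum_oq_o=-q'$, the multiplicity of $\lambda$ as a root of $q$ is the sum over $o$ of the squared norms of the projections of $e_o$ onto $\ker(B^TB-\lambda)$.

The columns of $B_1$ have disjoint supports, and so do the rows of $B_2$. Hence $\|B_1\|\le1$ and $\|B_2\|^2\le\max_i\sum_jv_{ij}$. As in \cite{HL}, it follows that
\begin{equation}\label{HL}
\text{all roots of }q\text{ are at most }\Big(1+\max_i\big(\textstyle\sum_jv_{ij}\big)^{1/2}\Big)^2 .
\end{equation}

\subsection{The Least Root}
The least root is more delicate. In the path tree a column loses the rows already visited, so $B^TB$ need not be bounded below. We repair the tree where this happens. For a path $\pi=(j_0,i_1,j_1,\dots,i_t,j_t)$, call $t=t(\pi)$ its depth and let $w(\pi)$ be the product of the weights $v_{ij}$ along it. Given $\eps\in(0,1)$, call $\pi$ \emph{bad} if $\sum_{r\le t}v_{i_rj_t}>\eps$. Set
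\[
\Theta_\ell=\sum_{\pi\text{ bad},\ t(\pi)\le\ell}w(\pi),\qquad W_{jl}=\sum_iv_{ij}v_{il},\qquad\alpha_j=\sum_{l\ne j}W_{jl},
\]
where the first sum allows all starting columns.

In the next lemma some columns may have been deleted, but no rows. Its condition (\ref{super}) is in the spirit of Lehner's variational formula for the edges of free operators \cite{Leh}.

\begin{lemma}\label{tree}
Let $\lambda\ge0$ and $K\ge1$, and define $\theta>0$ by $2\cosh\theta=2+\eps/4$. Suppose that numbers $\gamma_j\in(0,K]$ satisfy
\begin{equation}\label{super}
\frac1{1+\sum_{l\ne j}W_{jl}\gamma_l}-\frac1{\gamma_j}\ge\lambda+2\eps\quad\text{for all columns }j,
\end{equation}
and that $K^{2\ell+2}\Theta_\ell+2K\eps^{-1}me^{-2\theta\ell}<1$ for some $\ell$. Then $q$ has no roots in $[0,\lambda]$.
\end{lemma}
\noindent Proof. The hypotheses persist when $\lambda$ decreases, so it is enough to show that $q(\lambda)\ne0$. Fix $o$. Let $\Delta$ be the diagonal matrix with ones at the bad paths and zeros elsewhere, and put $H=B^TB+\Delta$. For real $z\le\lambda+\eps$ define, starting from the leaves,
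\begin{equation}\label{rec}
\frac1{g_\pi}=\Delta_{\pi\pi}-z+\sum_{\nu\text{ child of }\pi}v_\nu g_\nu,\qquad
\frac1{g_\nu}=1+\sum_{\pi'\text{ child of }\nu}v_{\pi'}g_{\pi'} .
\end{equation}
We show by induction that $0<g_\pi\le\gamma_j$ when $\pi$ ends in $j$. The rows missing among the children of $\pi$ carry weight at most $\eps+\Delta_{\pi\pi}$ in column $j$. The induction hypothesis, Jensen's inequality and (\ref{super}) therefore give
\[
\frac1{g_\pi}\ge-z-\eps+\sum_i\frac{v_{ij}}{1+\sum_{l\ne j}v_{il}\gamma_l}\ge-z-\eps+\frac1{1+\sum_{l\ne j}W_{jl}\gamma_l}\ge\frac1{\gamma_j}.
\]
Consequently $0<g_\nu\le1$ as well.

Now minimize $\langle x,(H-z)x\rangle$ from the leaves upwards. At a vertex $\nu$ with parent $\pi$, the expression
\[
\Big(\sqrt{v_\nu}\,x_\pi+\sum_{\pi'}\sqrt{v_{\pi'}}\,x_{\pi'}\Big)^2+\sum_{\pi'}x_{\pi'}^2/g_{\pi'}
\]
has minimum $v_\nu g_\nu x_\pi^2$, attained at $x_{\pi'}=-g_{\pi'}g_\nu\sqrt{v_{\pi'}v_\nu}\,x_\pi$. What is left at the root is $x_o^2/g_o\ge0$. With $z=\lambda+\eps$ this proves $H\succeq(\lambda+\eps)I$. With $z=\lambda$ it describes $\psi=(H-\lambda)^{-1}e_o$, the minimizer of $\langle x,(H-\lambda)x\rangle-2x_o$:
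\begin{equation}\label{psi}
\psi_o=g_o\le K,\qquad\psi_\pi^2\le K^{2t(\pi)+2}\,w(\pi).
\end{equation}

For deep paths we use the Combes--Thomas argument \cite{CT}. Put $x_\pi=e^{\theta t(\pi)}\psi_\pi$ and $x'_\pi=e^{2\theta t(\pi)}\psi_\pi$. Then
\[
\langle Bx',B\psi\rangle=\|Bx\|^2+\tfrac\eps4\langle B_1x,B_2x\rangle,
\]
and $\langle B_1x,B_2x\rangle=\langle B_1x,Bx\rangle-\|B_1x\|^2\ge-\frac12\|Bx\|^2-\frac32\|x\|^2$. Since $\lambda+\eps\le1$ by (\ref{super}),
\[
K\ge\psi_o=\langle x',(H-\lambda)\psi\rangle\ge\big(1-\tfrac\eps8\big)\langle x,Hx\rangle-\big(\lambda+\tfrac{3\eps}8\big)\|x\|^2\ge\tfrac\eps2\|x\|^2 .
\]
Thus $\sum_{t(\pi)>\ell}\psi_\pi^2\le2K\eps^{-1}e^{-2\theta\ell}$.

Finally, $(B^TB-\lambda)\psi=e_o-\Delta\psi$. So the projection of $e_o$ onto $\ker(B^TB-\lambda)$ has norm at most $\|\Delta\psi\|$. Sum the squares over the at most $m$ columns $o$, using (\ref{psi}) for depths up to $\ell$. By the consequence of (\ref{godsil}) noted above, the multiplicity of $\lambda$ is less than one. \qed

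\begin{lemma}\label{prob}
Let $d=b\sqrt{\log m}$, and fix $\alpha>y$ and $\eps,\zeta\in(0,1)$.
\begin{itemize}
\item[(i)] $\Pr(\alpha_j>\alpha)\le m^{-b^2h_y(\alpha)+o(1)}$ for every $j$.
\item[(ii)] Call a column $l$ \emph{crowded} if $\alpha_l>y+\zeta$. With probability $1-o(1/m)$, every $j$ satisfies $\sum_{l\ne j,\ l\text{ crowded}}W_{jl}\le\zeta$.
\item[(iii)] If $\ell=O(\log m)$, then $E\Theta_\ell$ decays faster than any power of $m$.
\end{itemize}
\end{lemma}
\noindent Proof. (i) Lemma \ref{mgf} applies to all $k+1$ columns of $(v_{ij})$. Condition on column $j$ and take $w_i=\theta dv_{ij}$ with $\theta>0$. By convexity $\sum_i(e^{w_i}-1)\le d(e^\theta-1)$, so for $l\ne j$
\begin{equation}\label{W}
E\big[\exp(\theta d^2W_{jl})\mid a_j\big]\le\exp\big(d^2(e^\theta-1)/m\big).
\end{equation}
Multiply over $l\ne j$ and apply Markov's inequality with $e^\theta=\alpha/y$.

\medskip
\noindent(ii) With $e^\theta=m/d^2$, estimate (\ref{W}) gives $\Pr(W_{jl}>d^{-3/2})\le e\,(d^2/m)^{\sqrt d}$. Hence the event $\mathcal E$ that $W_{jl}\le d^{-3/2}$ for all $j\ne l$ has probability $1-o(1/m)$.

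Fix an integer $p$ with $p\,b^2h_y(y+\zeta)>3$. Condition on distinct columns $j,l_1,\dots,l_p$, and suppose that their mutual values of $W$ are at most $d^{-3/2}$. If all of $l_1,\dots,l_p$ are crowded, then
\[
\sum_{l\notin\{j,l_1,\dots,l_p\}}\ \sum_{r=1}^pW_{l_rl}\ \ge\ p(y+\zeta)-o(1).
\]
Put $e^\theta=1+\zeta/y$ and $w_i=\theta d\sum_rv_{il_r}$. Expand the right side of $e^{w_i}\le\prod_r(1+(e^\theta-1)dv_{il_r})$ and use $dv_{il_r}\le1$. This gives
\[
\sum_i(e^{w_i}-1)\le(e^\theta-1)pd+O\Big(d^2\sum_{r<r'}W_{l_rl_{r'}}\Big)=(e^\theta-1)pd+O(\sqrt d).
\]
By Lemma \ref{mgf} and Markov's inequality, the conditional probability that all $p$ columns are crowded is at most $\exp(-pd^2h_y(y+\zeta)+o(d^2))\le m^{-3}$.

If $\mathcal E$ holds and (ii) fails for $j$, then the sum of $\prod_rW_{jl_r}$ over ordered $p$-tuples of distinct crowded columns other than $j$ is at least $(\zeta/2)^p$. Since $E\prod_rW_{jl_r}=m^{-p}$, the expectation of this sum on $\mathcal E$ is at most $m^{-3}$. Markov's inequality and a union bound over $j$ prove (ii).

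\medskip
\noindent(iii) There are at most $m^{2t+1}$ paths of depth $t\ge1$, and the columns on a path are independent. In expectation the first column contributes $1/m$, and each of the $t-1$ inner columns contributes at most $m^{-2}$. The last contributes at most the probability that the path is bad. By Lemma \ref{mgf}, with $e^{w_i}=\sqrt m$ on the rows of the path and $w_i=0$ elsewhere, this probability is at most $2m^{-\eps d/2}$. Hence $E\Theta_\ell\le2\ell m^{2-\eps d/2}$. \qed

\begin{lemma}\label{count}
Fix $\alpha>y$ and $\lambda\ge0$.
\begin{itemize}
\item[(i)] If $d\ge b\sqrt{\log m}$ and $\lambda<\Lambda(y,\alpha)$, then $EN_A[0,\lambda]\le m^{1-b^2h_y(\alpha)+o(1)}+o(1)$.
\item[(ii)] If $\lambda>(1+\sqrt\alpha)^2$, then $EN_A[\lambda,\infty)\le me^{-d(h_y(\alpha)+o(1))}+o(1)$.
\end{itemize}
\end{lemma}
\noindent Proof. (i) A $d$-flat vector is also $d'$-flat for $d'<d$, so we may take $d=b\sqrt{\log m}$. Write $\Lambda=\Lambda(y,\alpha)$ and put $\gamma=\tau/(y(1-\tau))$, with $\tau$ from (\ref{Lam}). Then
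\begin{equation}\label{gam}
\frac1{1+y\gamma}-\frac1\gamma=\Lambda,\qquad\frac1{1+\alpha\gamma}\ge\Lambda,
\end{equation}
the inequality being equivalent to $(\alpha-y)\tau(\tau-y)\le y^2$. Set
\[
\eps=(\Lambda-\lambda)/5,\qquad\lambda'=\lambda+\eps,\qquad K=\max\{\gamma,1/\eps\},\qquad\zeta=\eps/(2K).
\]
Delete the columns with $\alpha_j>\alpha$. For the others put $\gamma_j=K$ if $j$ was crowded before the deletion, and $\gamma_j=\gamma$ if it was not. On the event of Lemma \ref{prob}(ii), the sum $\sum_{l\ne j}W_{jl}\gamma_l$ is at most $\alpha\gamma+\eps$ in the first case and at most $y\gamma+\eps$ in the second. By (\ref{gam}), the left side of (\ref{super}) is at least $\Lambda-2\eps=\lambda'+2\eps$ in both cases.

Take $\ell=\lceil\theta^{-1}\log m\rceil$ with $\theta$ as in Lemma \ref{tree}. Then $K^{2\ell+2}=m^{O(1)}$, so by Lemma \ref{prob}(iii) the last hypothesis of Lemma \ref{tree} holds with probability $1-o(1/m)$. With probability $1-o(1/m)$, therefore, $N_q[0,\lambda']$ for the original $q$ is at most the number of deleted columns. It never exceeds $m$. Lemma \ref{prob}(i) and Theorem \ref{comp} now give (i).

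\medskip
\noindent(ii) By Lemma \ref{mgf} and Markov's inequality, a given row has $\sum_{j\le k}v_{ij}>\alpha$ with probability at most $e^{-d(h_y(\alpha)+o(1))}$. After all such rows are deleted, (\ref{HL}) bounds the roots by $(1+\sqrt{\alpha+1/m})^2$. Apply Theorem \ref{comp} with $\lambda'$ strictly between $(1+\sqrt\alpha)^2$ and $\lambda$. \qed

\subsection{Proof of Theorem \ref{main}}
Condition on the unordered list of entries of each column, and number the columns so that $\|r_j\|=\fn_j$. The vectors $a_j=r_j/\fn_j$ are independent and $d$-flat. If all $r_j$ vanish there is nothing to prove. Otherwise we use independent copies of $a_1$ in place of any undefined $a_j$, and whenever extra columns are needed. Let $A_{[i,j]}=(a_i,\dots,a_j)$. Then
\begin{equation}\label{red}
\sigma_i(X)\ge\sigma_i(PX)\ge\fn_i\,\sigma_i(A_{[1,i]}),\qquad\sigma_{i+n}(X)\le\fn_i\,\sigma_n(A_{[i,k]}).
\end{equation}
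The last inequality holds because $X$ differs from $(0,\dots,0,r_i,\dots,r_k)$ by a matrix of rank at most $i$.

Fix $y\in(0,1)$ and let $A$ have $\lfloor ym\rfloor$ independent $d$-flat columns. Apply Lemma \ref{count}(i) with $\alpha$ slightly above the root of $b^2h_y(\alpha)=1$. It shows that the least eigenvalue of $A^TA$ is at least $\Lambda_b(y)-\eps/2$ with probability $1-o(1)$.

Next apply Lemma \ref{count}(ii) with $\sqrt\alpha=\sqrt y+\eps/3$. The inequality $\log x\ge2(1-x^{-1/2})$ gives $h_y(\alpha)\ge(\sqrt\alpha-\sqrt y)^2=\eps^2/9$. By Markov's inequality and the choice of $n$, with probability $1-o(1)$ fewer than $n$ singular values of $A$ exceed $1+\sqrt y+2\eps/3$.

Let $y$ run over a finite grid in $(0,1)$. Use the first statement for the columns taken in the order $a_1,a_2,\dots$, and the second for the order $a_k,a_{k-1},\dots$. Adding columns cannot increase the least eigenvalue of the Gram matrix and cannot decrease $\sigma_n$. So in (\ref{red}) we may round $i/m$ and $(k-i+1)/m$ up to the grid. Both $\Lambda_b(y)$ and $\sqrt y$ are uniformly continuous on $[0,1]$, so a fine enough grid, depending only on $b$ and $\eps$, gives (\ref{low}) and (\ref{up}). All the probabilities are uniform in the conditioning. \qed

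\subsection{The Expected Gram Matrix}
The proof bounds the eigenvalues of $A_{[1,k]}^TA_{[1,k]}$. Inserting these bounds in (\ref{gram}) carries (\ref{easy}) over to $X$ with a relative error.

\begin{corollary}
Under the conditions of Theorem \ref{main}, let the column sizes and norms be fixed. With probability at least $1-\eps$,
\[
X^TX\succeq\big(\Lambda_b(k/m)-\eps\big)G,
\]
and, if $d>10\eps^{-2}\log m$, also $X^TX\preceq(1+\sqrt{k/m}+\eps)^2G$. Moreover, (\ref{low}) implies $E\sigma_i^2(X)\ge(\Lambda_b(i/m)-2\eps)\,\fn_i^2$ for all $i$.
\end{corollary}

\begin{remark}
Section 4 of \cite{K} adopts the heuristic $\sigma_i(X)\ge c\,\fu_i$, with a constant $c<1/\sqrt2$, to predict when its block diagonalization recovers the top $i$ singular values. Under the conditions of Theorem \ref{main}, if $i=o(m)$ and $L=o(m)$, this inequality holds with $c=1-o(1)$ and probability $1-o(1)$, whatever the distribution of the column sizes.
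\end{remark}

\section{Tall Matrices with $d$ Non-zero Entries in Each Column}
We prove Theorem \ref{sharp}, writing $b=0$ in its last case.

\paragraph{Lower Bound.} Let $b>0$. Here $\|r_j\|^2\ge d(1-d/m)$ and $\|r_j\|_\infty\le1+d/m$. Condition and normalize as in the proof of Theorem \ref{main}. Then $\sigma_i^2(X)\ge d(1-d/m)\sigma_i^2(A)$, and Lemma \ref{count}(i) applies with any constant smaller than $b$. If $b^2h_y(\alpha)>1-\kappa$ and $\lambda<\Lambda(y,\alpha)$, it gives $EN_A[0,\lambda]=o(n)$. Markov's inequality and the continuity of $\Lambda(y,\cdot)$ give the required lower bound.

\paragraph{A Test Vector.} Now fix $\alpha>y$ with $b^2h_y(\alpha)<1-\kappa$, and fix $\lambda>\Lambda=\Lambda(y,\alpha)$. We shall show that $X^TX/d$ has at least $n$ eigenvalues below $\lambda$ with probability $1-o(1)$. This will finish the proof, because $\Lambda(y,\cdot)$ is continuous and tends to zero at infinity.

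Consider the bounded quadratic form on $\ell^2$
\[
Q_y(x)=(x_0+\sqrt\alpha\,x_1)^2+\sum_{t\ge1}(x_t+\sqrt y\,x_{t+1})^2 .
\]
If $\tau=\sqrt y$, long alternating vectors have Rayleigh quotients approaching $(1-\sqrt y)^2=\Lambda$. If $\tau<\sqrt y$, then $(\alpha-y)\tau(\tau-y)=y^2$, and substitution shows that
\[
x_0=-\frac{\sqrt\alpha}{1-\Lambda},\qquad x_t=(-\tau/\sqrt y)^{t-1}\quad(t\ge1)
\]
is an eigenvector with eigenvalue $\Lambda$. In either case we can fix $T\ge1$, $y'\in(0,y)$ and a unit vector $x=(x_0,\dots,x_T,0,\dots)$ with $Q_{y'}(x)<\lambda$.

\paragraph{Branches.} We realize $Q_{y'}$ on a deeper version of the trees in \cite{HRT}, using radial vectors as in \cite{ADK}. Join a row to a column when their common entry is non-zero. By $(S)$, the columns have independent uniformly distributed $d$-element supports. Set aside the last $\lceil m/\log m\rceil$ columns. A \emph{branch} is a subtree of the remaining graph, rooted at a row and containing $T$ generations of columns, in which
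\begin{itemize}
\item[(a)] the root has $\lceil\alpha d\rceil$ children;
\item[(b)] every column has its other $d-1$ rows as children;
\item[(c)] every other row has $\lceil y'd\rceil$ children, except for the leaves in the last generation.
\end{itemize}

By Stirling's formula, a given row meets exactly $\lceil\alpha d\rceil$ of the remaining columns with probability $e^{-d(h_y(\alpha)+o(1))}$. Given this, reveal the supports of these columns and explore outwards. To examine a row, reveal which of the columns not yet met contain it. Such columns have independent uniform supports among the unexamined rows. So the number found is binomial with mean $(y+o(1))d$, and it lies in $[y'd,d]$ except with probability $e^{-cd}$, for some $c>0$. Keep $\lceil y'd\rceil$ of them and reveal their supports. Whenever supports are revealed, the added rows are new and distinct except with probability $d^{O(1)}/m$. There are $d^{O(1)}$ steps and $d\to\infty$, so the exploration succeeds with probability $1-o(1)$. Thus a given row is the root of a branch with probability at least $e^{-d(h_y(\alpha)+o(1))}$.

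Let $Z$ be the largest number of pairwise disjoint branches. All degrees are at most $\log m$, except with probability smaller than any power of $m$. In that case a branch can meet branches of only $(\log m)^{O(1)}$ roots. Greedy selection therefore gives $EZ\ge2Z_0$, where
\[
Z_0=m\,e^{-d(h_y(\alpha)+o(1))}(\log m)^{-O(1)}=m^{1-o(1)} .
\]
Changing one column changes $Z$ by at most one. By the bounded differences inequality, $Z\ge Z_0$ with probability $1-o(1)$.

\paragraph{Completing the Trees.} Fix such a family of branches and reveal the reserved columns one at a time. Call a column a success if all its $d$ rows are roots of branches of the family not used by an earlier success. Since $nd=o(Z_0)$, before the $n$-th success each column succeeds with conditional probability at least
\[
(Z_0/2m)^d=m^{-b^2h_y(\alpha)+o(1)} .
\]
There are $m^{1-o(1)}$ trials and $1-b^2h_y(\alpha)>\kappa$. So $n$ successes occur with probability $1-o(1)$.

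A success and its $d$ branches form a tree that contains all the rows of each of its columns. On a tree, the signs of the entries can be removed by changing signs of rows and columns. Regard the success as generation $0$, and let $n_t$ be the number of columns in generation $t$. Give each of these columns the value $x_t/\sqrt{n_t}$. The resulting unit vector $\hat x$ satisfies
\[
\frac{\|X\hat x\|^2}d=\Big(x_0+\sqrt{\tfrac{\lceil\alpha d\rceil}d}\,x_1\Big)^2+\sum_{t=1}^T\Big(\sqrt{\tfrac{d-1}d}\,x_t+\sqrt{\tfrac{\lceil y'd\rceil}d}\,x_{t+1}\Big)^2\longrightarrow Q_{y'}(x)<\lambda .
\]
The $n$ trees are disjoint, so these vectors have disjoint supports, and so do their images under $X$. By the min-max principle, $\sigma^2_{k+1-n}(X)<\lambda d$. \qed

\begin{thebibliography}{99}
\bibitem{ADK} J. Alt, R. Ducatez, A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, Ann. Probab. 49 (2021).
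\bibitem{BY} Z. D. Bai, Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993).
\bibitem{Ber} L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff, Optimal injectivity of the SparseStack, arXiv:2611.12867.
\bibitem{CT} J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973).
\bibitem{DZ} I. Dumitriu, Y. Zhu, Extreme singular values of inhomogeneous sparse random rectangular matrices, arXiv:2209.12271.
\bibitem{God} C. D. Godsil, Matchings and walks in graphs, J. Graph Theory 5 (1981).
\bibitem{GG} C. D. Godsil, I. Gutman, On the matching polynomial of a graph, in: Algebraic Methods in Graph Theory, North-Holland, 1981.
\bibitem{HT} U. Haagerup, S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, Ann. of Math. 162 (2005).
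\bibitem{HL} O. J. Heilmann, E. H. Lieb, Theory of monomer-dimer systems, Comm. Math. Phys. 25 (1972).
\bibitem{HRT} H. Huang, M. Rudelson, K. Tikhomirov, Well-invertible column subsets of sparse matrices are rare, arXiv:2607.05384.
\bibitem{JP} K. Joag-Dev, F. Proschan, Negative association of random variables with applications, Ann. Statist. 11 (1983).
\bibitem{K} A. Kushkuley, Block approximation of tall sparse matrices and block-Givens rotations, arXiv preprint, July 2017.
\bibitem{Leh} F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).
\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, Ann. of Math. 182 (2015).
\bibitem{Sch} H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, Probab. Theory Related Fields 131 (2005).
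\bibitem{TY} K. Tikhomirov, P. Youssef, Outliers in spectrum of sparse Wigner matrices, arXiv:1904.07985.
\end{thebibliography}

\end{document}
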